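# The Price of Certifying Privacy by a Lipschitz Constant is the Square Root of the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

An inference query can be privatized by passing it through a learned obfuscator, certifying the obfuscator's Lipschitz constant, and adding calibrated noise. We ask how much this design loses against the best private mechanism when the obfuscator and the classifier are trained perfectly. For $K$ labels and any norm on $\mathbb R^d$, we show that the worst-case loss is a factor $\Theta(\min\{\ln K,\sqrt d\})$ in the privacy parameter. In particular, there are tasks on which an $\epsilon$-private mechanism is 99% accurate, while every Lipschitz obfuscator is at most 1% accurate at budget $c\sqrt d\,\epsilon$. We also determine what is gained by certifying only a local Lipschitz constant through Propose-Test-Release (PTR). For $\ell_\infty$ inputs the factor becomes $\Theta(\min\{\ln K,\sqrt d,\ln(1/\delta)\})$.

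## 1. Introduction

Users of a cloud prediction service can protect their data by sending a noisy encoding of it. Anonymous (n.d.) give such encodings a formal guarantee; see also Singh et al. (2023). Their framework takes a trained *obfuscator*, privately tests whether its Lipschitz constant is small around the input, and adds Laplace noise to its output. Their experiments show that accuracy at a fixed budget depends strongly on how the obfuscator is trained.

This raises a question that comparisons between training methods cannot settle. *Can the best obfuscator reach the optimal privacy-utility tradeoff?* We show that it cannot, and we find the size of the gap. The obstruction is that additive noise makes the server's uncertainty change slowly with the input. If the label is a table entry selected by a pointer, an obfuscator must either react sharply to the pointer or transmit the whole table. A general private mechanism needs to do neither. Balancing the two costs gives $\sqrt d$, and a matching construction shows that no task is worse.

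Our scope is information-theoretic: we place no limit on network size, training data or computation. Sec 2 defines the loss that we measure. Sec 3 proves the upper bounds and Sec 4 the lower bounds. Earlier work is discussed in Sec A. Our contributions are:

- We simulate any $\epsilon$-private mechanism on any $d$-dimensional normed space by one noisy Lipschitz release with budget $O(\sqrt d\,\epsilon)$, whatever the number of labels.
- We prove that $\sqrt d$ is necessary for every input norm and every output norm.
- We prove a tight lower bound on $\ell_\infty^d$ for obfuscators that are Lipschitz only where the PTR test passes.

## 2. Privacy Definition

Inputs are embeddings in $\mathbb R^d$ with a norm $\|\cdot\|$. Following Chatzikokolakis et al. (2013), a mechanism $\mathcal M:\mathbb R^d\to[K]$ is **$\epsilon$-private** if for all $x,x',y$,
$$\mathbb P(\mathcal M(x)=y)\le e^{\epsilon\|x-x'\|}\,\mathbb P(\mathcal M(x')=y).$$
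For example, sampling $y$ with probability proportional to $e^{s_y(x)}$ is $\epsilon$-private when each $s_y$ is $\epsilon/2$-Lipschitz (McSherry & Talwar, 2007). A **task** is a distribution of $(X,Y)$ on $\mathbb R^d\times[K]$. The accuracy of $\mathcal M$ is $\mathbb P(\mathcal M(X)=Y)$.

### 2.1. The price of a Lipschitz certificate

An **$(\eta,\delta)$-pipeline** consists of a norm $\|\cdot\|_{\rm out}$ on some $\mathbb R^m$, a Borel obfuscator $f:\mathbb R^d\to\mathbb R^m$, and a Borel classifier $h:\mathbb R^m\cup\{\perp\}\to[K]$. Its noise $Z$ has density $\varphi(z)\propto e^{-\|z\|_{\rm out}}$ (Hardt & Talwar, 2010). The noise scale is absorbed into $f$. For $\ell_1$ outputs, the coordinates of $Z$ are independent $\mathsf{Lap}(1)$ variables. Define the certified radius
$$\rho(x)=\sup\{t\ge0:\ f\text{ is }\eta\text{-Lipschitz on the open ball }B(x,t)\}.$$
The user draws an independent $Z_0\sim\mathsf{Lap}(1)$ and sends
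$$W(x)=\begin{cases}f(x)+Z&\text{if }\rho(x)=\infty\text{ or }\eta\rho(x)+Z_0>\ln(1/\delta),\\ \perp&\text{otherwise.}\end{cases}$$
The server predicts $h(W)$. When $\delta=0$, only globally $\eta$-Lipschitz obfuscators pass. Since $\mathbb P(Z_0>z)\le e^{-z}/2$ for all real $z$, whenever $\rho(x)<\infty$ we have
$$\mathbb P(W(x)\ne\perp)\le\tfrac\delta2e^{\eta\rho(x)}.\tag{1}$$

**Lemma 2.1.** *If $\|x-x'\|=t$, then $\mathbb P(W(x)\in S)\le e^{2\eta t}\,\mathbb P(W(x')\in S)+\frac\delta2e^{\eta t}$ for every measurable $S$. Proof in Sec B.*

Thus $\eta$ is the budget per unit distance, up to a factor 2. Anonymous (n.d.) use $\ell_\infty$ inputs, $\ell_1$ outputs, and a test statistic that is at most $\rho$. Our lower bounds use only (1) and the independence of the test's coins, so they cover that test too.

For $\beta\in(0,1)$, the **price** $\Pi_\beta$ is the infimum of all $L$ with the following property. For every $\epsilon$, every task and every $\epsilon$-private $\mathcal M$, some $(\eta,\delta)$-pipeline with $\eta\le L\epsilon$ has accuracy at least that of $\mathcal M$ minus $\beta$. The price depends on the normed space, $K$ and $\delta$. By rescaling inputs, we take $\epsilon=1$ from now on.

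## 3. Matching any Private Mechanism

**Setup:** Fix a 1-private $\mathcal M$ and put $p_y(x)=\mathbb P(\mathcal M(x)=y)$. Discard labels that never occur. Each remaining $\ln p_y$ is finite and 1-Lipschitz, and we may assume that at least two labels remain. Draw independent public variables $E_y\sim\mathsf{Exp}(1)$ and define
$$s_y(x)=\ln\frac{p_y(x)}{E_y},\qquad g_y(x)=\Big(s_y(x)-\max_{y'\ne y}s_{y'}(x)\Big)_+,\qquad q_y(x)=\frac{e^{2s_y(x)}}{\sum_{y'}e^{2s_{y'}(x)}}.$$
Let $y^*=y^*(x)$ maximize $s_y(x)$. The vector $g(x)$ records the winner and its margin. The server will use $q$ as a prior.

**Lemma 3.1.** *The map $g$ is 2-Lipschitz into $\ell_1$, and each $\ln q_y$ is 4-Lipschitz. For every $x$ and $t>0$,*
$$\mathbb P(y^*=y)=p_y(x),\qquad\mathbb P(g_{y^*}(x)\le t)\le t,\qquad\mathbb E[1/q_{y^*}(x)]\le2.$$
*Proof in Sec B.*

**Splitting the budget:** Sending $y^*$ through the noise costs about $\ln K$. To reduce this, we first spend $\lambda$ on a noisy copy $\tilde x$ of the input, which has error about $d/\lambda$. The prior $q(\tilde x)$ then gives $y^*$ mass $e^{-O(d/\lambda)}$, so sending $y^*$ costs only $O(d/\lambda)$. Algorithm 1 takes $\lambda$ of order $\sqrt d$.

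**Theorem 3.2.** *For every norm and every 1-private $\mathcal M$, there is a random $(\eta,\delta)$-pipeline whose prediction at each $x$ is within total variation $\beta$ of $\mathcal M(x)$, where*
$$\eta=O\Big(\beta^{-1}\big(\min\{\ln K,\sqrt d,\ln(1/\delta)\}+\ln(2/\beta)\big)\Big).$$
*For $\ell_p$ inputs, the output norm can be taken to be $\ell_1$. In that case $\sqrt d$ becomes $\sqrt{pd}$ for $p<\infty$, and $\sqrt d\,(\ln2d)^{1/4}$ for $p=\infty$. Proof in Sec B.*

## 4. Tasks that no Obfuscator can Solve

We write $H$ for entropy and $I$ for mutual information, in nats. The next lemma is the property of additive noise that general private mechanisms lack.

**Lemma 4.1.** *Let $V$ take finitely many values, let $(V,a,a')$ be independent of $Z$, and let $\|a-a'\|_{\rm out}\le t$ almost surely. Then $H(V\mid a'+Z)\le H(V\mid a+Z)+2t$. Proof in Sec B.*

The cost $2t$ does not grow with the entropy of $V$. We can therefore collect what is revealed at many inputs and carry all of it to a single input.

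**Lemma 4.2.** *Consider a tree with vertex set $B$. Let $(T_k,a_k)_{k\in B}$ be independent of $Z$, with each $T_k$ taking finitely many values. Suppose $\|a_k-a_l\|_{\rm out}\le t$ almost surely for each edge $kl$. Put $W_k=a_k+Z$ and $T_B=(T_k)_{k\in B}$. Then for every $o\in B$,*
$$H(T_B\mid W_o)\le\sum_{k\in B}H(T_k\mid W_k)+2t|B|.$$
*Proof in Sec B.*

**Table lookup in any norm:** Fix an integer $r\ge1$ with $2^r\le K$ and $2r^2\le d$. The coarse position of the input encodes a table of $r$ entries with $r$ bits each. Its fine position selects the entry that serves as the label. All inputs fit in a ball of radius $O(r)$, so one release carries $O(\eta r)$ bits. By Lemma 4.2, constant accuracy requires a constant fraction of all $r^2$ bits.

**Theorem 4.3.** *For every $\alpha\in(0,1)$ there is $C_\alpha$ such that the following holds for every norm on $\mathbb R^d$. There is a task on which a 1-private mechanism has accuracy at least $1-\alpha$, and every $(\eta,\delta)$-pipeline has accuracy at most*
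$$C_\alpha(1+\eta)/r+\delta e^{C_\alpha\eta r}.$$
*Proof in Sec B.*

**Defeating the local test:** When $\delta$ is not tiny, an obfuscator can solve this task by jumping in the empty space between tables. We prevent this by spreading the tables over a solid cube and placing the pointers on an expander. On a cube, local Lipschitz bounds already limit information.

**Lemma 4.4.** *Let $U$ be uniform on a cube of side $b$ in $\ell_\infty^n$. Let $F$ be a Borel map that is $\eta$-Lipschitz on $B(u,2)$ for each $u$ in a set $O$. Put $\chi(u)=(1-\operatorname{dist}(u,O))_+$. Let $\overline W$ equal $F(U)+Z$ with probability $\chi(U)$, and $\perp$ otherwise. Then $I(U;\overline W)\le b(\eta+2)$. Proof in Sec B.*

**Theorem 4.5.** *For every $\alpha\in(0,1)$ there is $C_\alpha$ such that the following holds on $\ell_\infty^d$. There is a task on which a 1-private mechanism has accuracy at least $1-\alpha$, and every $(\eta,\delta)$-pipeline has accuracy at most*
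$$\alpha+C_\alpha(1+\eta)/r+\delta e^{C_\alpha\eta}.$$
*Proof in Sec B.*

Together these bounds determine the price.

**Theorem 4.6.** *Fix $\beta\in(0,1)$, and suppose that $\mu=\min\{\ln K,\sqrt d,\ln(1/\delta)\}$ exceeds a constant depending only on $\beta$. With implied constants depending only on $\beta$:*

1. *For every norm and $0\le\delta\le e^{-d}$, we have $\Pi_\beta=\Theta(\min\{\ln K,\sqrt d\})$.*
2. *For the $\ell_\infty$ norm, we have $\Pi_\beta=\Theta(\min\{\ln K,\sqrt d,\ln(1/\delta)\})$.*

*Proof in Sec B.*

## 5. Conclusion

Certifying privacy through a Lipschitz constant has a cost that no training procedure can remove. With enough labels and a global certificate, that cost is of order $\sqrt d$ in every normed space. On $\ell_\infty^d$, a local certificate lowers its order precisely when $\ln(1/\delta)=o(\sqrt d)$.

## References

Anonymous. Formal privacy guarantees for neural network queries by estimating local Lipschitz constant. Manuscript, n.d.

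Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

Brenner, H. and Nissim, K. Impossibility of differentially private universally optimal mechanisms. *FOCS*, 2010.

Buchbinder, N., Naor, J., and Schwartz, R. Simplex partitioning via exponential clocks and the multiway cut problem. *STOC*, 2013.

Chatzikokolakis, K., Andrés, M. E., Bordenabe, N. E., and Palamidessi, C. Broadening the scope of differential privacy using metrics. *PETS*, 2013.

Dwork, C. and Lei, J. Differential privacy and robust statistics. *STOC*, 2009.

Fernandes, N., McIver, A., and Morgan, C. The Laplace mechanism has optimal utility for differential privacy over continuous queries. *LICS*, 2021.

Ghosh, A., Roughgarden, T., and Sundararajan, M. Universally utility-maximizing privacy mechanisms. *STOC*, 2009.

Hardt, M. and Talwar, K. On the geometry of differential privacy. *STOC*, 2010.

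Kremer, I., Nisan, N., and Ron, D. On randomized one-round communication complexity. *Computational Complexity*, 1999.

Leeman, E. and Manurangsi, P. Nearly-optimal private selection via Gaussian mechanism. arXiv:2511.06871, 2025.

Li, C. T. and Anantharam, V. A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Trans. Inf. Theory*, 2021.

Linial, N., London, E., and Rabinovich, Y. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 1995.

Liu, Y., Chen, W.-N., Özgür, A., and Li, C. T. Universal exact compression of differentially private mechanisms. arXiv:2405.20782, 2024.

McSherry, F. and Talwar, K. Mechanism design via differential privacy. *FOCS*, 2007.

Naor, A. A spectral gap precludes low-dimensional embeddings. *SoCG*, 2017.

Polyanskiy, Y. and Wu, Y. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inf. Theory*, 2016.

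Singh, A., Vepakomma, P., Sharma, V., and Raskar, R. Posthoc privacy guarantees for collaborative inference with modified Propose-Test-Release. *NeurIPS*, 2023.

Steinke, T. Open problem: Selection via low-sensitivity queries. DifferentialPrivacy.org, 2025.

Steinke, T. and Ullman, J. Between pure and approximate differential privacy. *J. Privacy and Confidentiality*, 2016.

Thakurta, A. and Smith, A. Differentially private feature selection via stability arguments, and the robustness of the Lasso. *COLT*, 2013.

Wyner, A. and Ziv, J. The rate-distortion function for source coding with side information at the decoder. *IEEE Trans. Inf. Theory*, 1976.

---

**Algorithm 1: Simulating a 1-private mechanism with budget $O(\sqrt d)$**

1. **Init:** Set $\gamma=\beta/4$, $b=\ln(2/\gamma)$, $\lambda=\sqrt d/\gamma$ and $A=(3b+4\sqrt d)/\gamma$. Draw the public variables $E_y$.
2. **Obfuscator:** Use $f(x)=(Ag(x),\lambda x)$, with $\|(w,w')\|_{\rm out}=\|w\|_1+\|w'\|$.
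3. **Release:** Send $(w,w')=f(x)+Z$.
4. **Classifier:** Put $\tilde x=w'/\lambda$ and return $\arg\max_y\,[w_y+\ln q_y(\tilde x)]$.

---

## A. Related Work

**Optimality of noise addition** has mostly been studied for a fixed query. Geometric and Laplace noise are universally optimal for certain scalar queries (Ghosh et al., 2009; Fernandes et al., 2021), and this fails for richer queries (Brenner & Nissim, 2010). For $d$ marginals, coordinatewise Laplace noise loses a factor $\ln d$ in maximum error, which norm-matched noise recovers (Steinke & Ullman, 2016). In our problem, the query, the output norm and the classifier may all be chosen for the task.

**Selection by noise addition** is the closest earlier problem. Steinke (2025) asked whether adaptive Gaussian queries can match the exponential mechanism, and Leeman & Manurangsi (2025) nearly matched it. For Laplace queries, they record an upper bound that is larger by a factor $\ln K$. These results concern several rounds and do not involve the input dimension.

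**Metric embeddings** suggest a different lower bound, since expanders embed poorly into $\ell_1$ (Linial et al., 1995). However, a constant-distortion copy of a $K$-vertex expander needs dimension $K^{\Omega(1)}$ in any norm (Naor, 2017). That route yields only a factor $\ln d$. Our tasks need dimension $O(\ln^2K)$ and remain hard when the input space is itself $\ell_1^d$.

**Borrowed techniques** are as follows. The variables $E_y$ are exponential clocks (Buchbinder et al., 2013), and $q$ is a finite analogue of the weights that Liu et al. (2024) use to compress private mechanisms. Decoding with a noisy copy follows Wyner & Ziv (1976) and Li & Anantharam (2021). Lemma 4.1 adapts the entropy-continuity argument of Polyanskiy & Wu (2016). Table lookup is the index problem of one-way communication (Kremer et al., 1999). The $\ln K$ and $\ln(1/\delta)$ upper bounds are routine combinations of clocks with stability testing (Dwork & Lei, 2009; Thakurta & Smith, 2013), included for completeness. Our contributions are the $\sqrt d$ upper bound and the lower bounds.

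## B. Proofs

**Proof of Lemma 2.1.** Inclusion of balls shows that $\rho$ is either 1-Lipschitz or identically infinite. Hence the probability of each test outcome changes by a factor of at most $e^{\eta t}$. If $\rho(x)>t$, then $\|f(x)-f(x')\|_{\rm out}\le\eta t$, and the noise contributes a second factor $e^{\eta t}$. Otherwise (1) bounds the probability of any release at $x$ by $\frac\delta2e^{\eta t}$. □

**Proof of Lemma 3.1.** Each $s_y$ is 1-Lipschitz, which gives the claim for $\ln q_y$. It also gives the claim for $g$ when $x$ and $x'$ have the same winner. If their winners are $y\ne y'$, then
$$\|g(x)-g(x')\|_1\le(s_y-s_{y'})(x)+(s_{y'}-s_y)(x')\le2\|x-x'\|.$$

Fix $x$. The times $\tau_y=E_y/p_y$ are independent exponentials with rates $p_y$, and $y^*$ is the earliest. For $t\ge0$,
$$\mathbb P(y^*=y,\ g_y>t)=\frac{p_ye^{-t}}{p_ye^{-t}+1-p_y}\ge p_ye^{-t}.$$
Taking $t=0$ gives the law of $y^*$. Summing over $y$ gives $\mathbb P(g_{y^*}\le t)\le1-e^{-t}\le t$.

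Finally, $1/q_{y^*}=\sum_y(\tau_{y^*}/\tau_y)^2$. Condition on $y^*$ and on $\tau_{y^*}=\tau$. By memorylessness, the term for $y\ne y^*$ has expectation
$$\int_0^\infty p_ye^{-p_yu}\frac{\tau^2}{(\tau+u)^2}\,du\le p_y\tau.$$
Since $\mathbb E\tau_{y^*}=1$, the sum has expectation at most 2. □

**Proof of Theorem 3.2.** Let $\gamma=\beta/4$ and $b=\ln(2/\gamma)$. By Lemma 3.1, it suffices to predict $y^*(x)$ with probability at least $1-\beta$.

*The $\sqrt d$ bound.* The obfuscator of Algorithm 1 is globally Lipschitz with constant $2A+\lambda=(6b+9\sqrt d)/\gamma$. We take this as $\eta$, so the test always passes. The noise consists of independent $\mathsf{Lap}(1)$ variables $Z_y$ and an independent vector $Z'$ with density proportional to $e^{-\|z\|}$. The variable $\|Z'\|$ is $\mathsf{Gamma}(d,1)$, so $\mathbb E\|\tilde x-x\|=d/\lambda=\gamma\sqrt d$.

By Lemma 3.1 and Markov's inequality, each of
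$$g_{y^*}(x)>\gamma,\qquad q_{y^*}(x)\ge e^{-b},\qquad\|\tilde x-x\|\le\sqrt d$$
fails with probability at most $\gamma$. The variables $Z_y$ are independent of the clocks and of $\tilde x$. Hence $\mathbb P(Z_{y^*}\le-b)=\gamma/4$ and
$$\mathbb P\big(\exists y:\ Z_y+\ln q_y(\tilde x)\ge b\big)\le\mathbb E\sum_y\tfrac12e^{-b}q_y(\tilde x)=\gamma/4.$$
These five failures have total probability below $\beta$. When none occurs, every $y\ne y^*$ has classifier score below $b$, while $y^*$ has score above $A\gamma-2b-4\sqrt d=b$.

*The $\ln K$ bound.* Use $f=Ag$ with $A=(2b+\ln K)/\gamma$, and replace $q_y(\tilde x)$ by $1/K$. The same comparison of scores applies.

*The $\ln(1/\delta)$ bound.* Keep the uniform prior and use $f_y=(2b+\ln K)\min\{1,2g_y/\gamma\}$. If $g_{y^*}(x)>\gamma$, then $f$ is constant on $B(x,\gamma/4)$. With $\eta=4(\ln(1/\delta)+b)/\gamma$, the test then fails with probability at most $\gamma/4$. The comparison of scores is unchanged.

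*Outputs in $\ell_1$.* The last two constructions already have $\ell_1$ outputs. For the first, suppose a linear map $\Phi$ into $\ell_1^n$ has norm at most 1. Suppose it has a left inverse $\Psi$ with $\mathbb E\|\Psi Z'\|\le\Lambda$, where $Z'$ now has independent $\mathsf{Lap}(1)$ coordinates. Replace $\lambda x$ by $\lambda\Phi x$ and put $\tilde x=\Psi w'/\lambda$. The proof above then holds with $\Lambda$ in place of $d$.

For $p<\infty$, take $\Phi=d^{1/p-1}I$. Since $\mathbb E\|Z'\|_p\le(d\,\Gamma(p+1))^{1/p}\le pd^{1/p}$, we may take $\Lambda=pd$.

For $p=\infty$, let $n\in[d,2d)$ be a power of two. Let $Q$ consist of $d$ columns of an orthogonal $n\times n$ matrix with entries $\pm n^{-1/2}$. Then $\|Qx\|_1\le\sqrt n\|x\|_2\le n\|x\|_\infty$, so we take $\Phi=Q/n$ and $\Psi=nQ^\top$. Each coordinate of $Q^\top Z'$ has moment generating function $(1-t^2/n)^{-n}\le e^{2t^2}$ for $t^2\le n/2$. Therefore
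$$\mathbb E\|Q^\top Z'\|_\infty\le(\ln2d+2t^2)/t.$$
Choosing $t^2=\frac12\ln2d$ allows $\Lambda=6d\sqrt{\ln2d}$. □

**Proof of Lemma 4.1.** The posterior of $V$ given $a+Z=w$ is
$$\pi(v\mid w)=\frac{\mathbb E[\mathbf 1_{V=v}\,\varphi(w-a)]}{\mathbb E[\varphi(w-a)]}.$$
Moving $w$ a distance $t$ changes the numerator and the denominator by factors of at most $e^t$. Cross-entropy is at least entropy, so
$$H(V\mid a'+Z)\le-\mathbb E\ln\pi(V\mid a'+Z)\le-\mathbb E\ln\pi(V\mid a+Z)+2t.$$
The right side equals $H(V\mid a+Z)+2t$. □

**Proof of Lemma 4.2.** Root the tree at $o$, and let $B_k$ be the subtree rooted at $k$. Subadditivity of entropy, followed by Lemma 4.1 for each child, gives
$$H(T_{B_k}\mid W_k)\le H(T_k\mid W_k)+\sum_{l\text{ child of }k}\big(H(T_{B_l}\mid W_l)+2t\big).$$
Induction from the leaves proves the claim. □

Both lower bounds use Fano's inequality in the following form. If $V$ takes at most $2^r$ values, then for every $h$,
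$$\mathbb P(h(W)=V)\le\frac{r\ln2-H(V\mid W)+\ln2}{r\ln2}.\tag{2}$$

**Proof of Theorem 4.3.** *The task.* Put $\theta=2\ln(1+4/\alpha)$ and $D=\theta r+2\ln(2^{r+1}/\alpha)$, so that $D=O_\alpha(r)$. Take a maximal $D$-separated subset of the ball of radius $2D$. The balls of radius $D$ around its points cover that ball, so by volume it has at least $2^d\ge2^{r^2}$ points. Assign a distinct point $c(T)$ to each table $T\in[2^r]^r$.

Fix a unit vector $v$. Draw $T$ and $k\in[r]$ uniformly and independently, and set
$$X=c(T)+\theta kv,\qquad Y=T_k.$$
Points from different tables are at least $D-\theta r$ apart. The support has diameter less than $5D$.

*The private mechanism.* Let $S_y$ be the set of support points with label $y$. Sample $y$ with weight $e^{-\operatorname{dist}(x,S_y)/2}$, which is 1-private. At a support point, the correct label has weight 1. The nearest point of a wrong class has either the same table and a different pointer, or a different table. The error probability is therefore at most
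$$2\sum_{j\ge1}e^{-\theta j/2}+2^re^{-(D-\theta r)/2}=\alpha.$$

*The pipeline.* The label is uniform, so the fixed prediction $h(\perp)$ contributes at most $2^{-r}$ to the accuracy. If $\rho\le5D$ throughout the support, then (1) bounds the remaining accuracy by $\delta e^{5D\eta}$.

Otherwise one ball on which $f$ is $\eta$-Lipschitz contains the whole support. Put $W_k=f(c(T)+\theta kv)+Z$. Apply Lemma 4.1 to $W_r$ and the corresponding release for one fixed table, which is independent of $T$. This gives
$$H(T\mid W_r)\ge r^2\ln2-8\eta D.$$
Lemma 4.2 on the path $1,\dots,r$ then gives
$$\sum_kH(T_k\mid W_k)\ge r^2\ln2-8\eta D-2\eta\theta r.$$
Averaging (2) over $k$ bounds the remaining accuracy by
$$\frac{\ln2+8\eta D/r+2\eta\theta}{r\ln2}.$$
Since $D=O_\alpha(r)$, both cases satisfy the stated bound. □

**Proof of Lemma 4.4.** For $\psi\ge0$, write $\operatorname{Ent}\psi=\mathbb E[\psi\ln(\psi/\mathbb E\psi)]$, with value 0 if $\mathbb E\psi=0$. For Lipschitz $\psi$ on an interval of length $b$ with the uniform measure,
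$$\operatorname{Ent}\psi\le\frac{\mathbb E[\psi(\psi-\mathbb E\psi)]}{\mathbb E\psi}\le\max\psi-\mathbb E\psi\le b\,\mathbb E|\psi'|.$$
Under a product measure, $\operatorname{Ent}\psi\le\sum_i\mathbb E\operatorname{Ent}_i\psi$, where $\operatorname{Ent}_i$ acts on coordinate $i$ alone (Boucheron et al., 2013, Theorem 4.10). On the cube this gives
$$\operatorname{Ent}\psi\le b\,\mathbb E\|\nabla\psi\|_1.\tag{3}$$

The likelihoods of $\overline W$ are $\psi_w(u)=\chi(u)\varphi(w-F(u))$ and $\psi_\perp=1-\chi$. Near any point, either $\chi$ vanishes or $F$ is $\eta$-Lipschitz. So these functions are locally Lipschitz. Both $\chi$ and $\ln\varphi$ are 1-Lipschitz, and $\ell_1$ is dual to $\ell_\infty$. Hence almost everywhere
$$\|\nabla\psi_w(u)\|_1\le(1+\eta)\varphi(w-F(u)),\qquad\|\nabla\psi_\perp(u)\|_1\le1.$$
By (3) and Tonelli's theorem,
$$I(U;\overline W)=\int\operatorname{Ent}\psi_w\,dw+\operatorname{Ent}\psi_\perp\le b(\eta+2).\qquad\square$$

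**Proof of Theorem 4.5.** *The pointer graph.* Put $\kappa=\alpha/3$ and $J=\lceil2/\kappa^2\rceil$. Form a graph on $[r]$ from a spanning path and the edges $\{k,\sigma(k)\}$ of $J$ independent uniform permutations $\sigma$. It is connected and has degree at most $\Delta=2J+2$.

Two fixed disjoint sets of size at least $\kappa r$ have no edge between them with probability at most $(1-\kappa)^{\kappa rJ}\le e^{-2r}$. There are at most $3^r$ such pairs. We can therefore fix a graph $G$ in which every such pair is joined.

For $S\subseteq[r]$, let $S^*$ be the union of the components of $G[S]$ that have size at least $\kappa r$. Then
$$|S\setminus S^*|<3\kappa r.\tag{4}$$
Otherwise we could collect small components until their total size lies in $[\kappa r,2\kappa r)$. The remaining small components would have total size above $\kappa r$ and no edge to the collected ones.

*The task.* Choose $\theta>4$, depending only on $\alpha$, so that
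$$\sum_{j\ge1}\Delta^je^{-\theta j/4}+\frac4{\theta-4}\le\alpha.\tag{5}$$
Put $v_k=\theta(\operatorname{dist}_G(k,l))_{l\in[r]}$, so that $\|v_k-v_l\|_\infty=\theta\operatorname{dist}_G(k,l)$. Let $U=(U_1,\dots,U_r)$ have independent blocks, each uniform on $[-\theta r,\theta r]^r$. Let $T_k\in\{\pm1\}^r$ be the sign pattern of $U_k$. For an independent uniform $k\in[r]$, set
$$X=(U,v_k),\qquad Y=T_k.$$
This uses $r^2+r\le d$ coordinates, and the others are set to zero.

*The private mechanism.* On input $(u,v)$, sample $l$ with weight $e^{-\|v-v_l\|_\infty/4}$. Then sample $y$ with weight $e^{-\operatorname{dist}(u_l,P_y)/4}$, where $P_y$ is the closed orthant with signs $y$. Each step is $\frac12$-private, so their composition is 1-private.

The first step errs with probability at most the sum in (5). For the second, let $n_t$ count the coordinates of $U_k$ in $[-t,t]$. There are $2^{n_t}-1$ wrong orthants within distance $t$, and
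$$\mathbb E2^{n_t}\le\big(1+t/(\theta r)\big)^r\le e^{t/\theta}.$$
The expected total weight of wrong orthants is thus at most
$$\int_0^\infty\tfrac14e^{-t/4}(e^{t/\theta}-1)\,dt=\frac4{\theta-4}.$$
The correct orthant has weight 1, so by (5) the accuracy is at least $1-\alpha$.

*The pipeline.* Define $W_k=f(U,v_k)+Z$ and $\Gamma=\{k:\rho(U,v_k)>\theta\}$. The set $\Gamma$ is a function of $U$. By (1) and (4), the accuracy is at most
$$2^{-r}+\delta e^{\eta\theta}+3\kappa+\mathbb P\big(k\in\Gamma^*,\ h(W_k)=T_k\big).\tag{6}$$
Write $H_S$ and $I_S$ for entropy and information conditional on the event $\Gamma=S$.

For each $k$, apply Lemma 4.4 with $F=f(\cdot,v_k)$ and $O=\{u:\rho(u,v_k)>\theta\}$. Its output $\overline W$ equals $W_k$ whenever $k\in\Gamma$. Since $T$ and $\Gamma$ are functions of $U$, we have $I(T;\overline W\mid\Gamma)\le I(U;\overline W)$. Therefore
$$\sum_{S\ni k}\mathbb P(\Gamma=S)\,I_S(T;W_k)\le2\theta r(\eta+2).\tag{7}$$

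Now condition on $\Gamma=S$, which leaves $Z$ independent of $U$. Along every edge $kl$ of $G[S]$, we have $\|f(U,v_k)-f(U,v_l)\|_{\rm out}\le\eta\theta$. Let $B$ be a component of size at least $\kappa r$. Apply Lemma 4.2 to a spanning tree of $B$ and average over the root. This gives
$$H_S(T_B)\le\sum_{k\in B}H_S(T_k\mid W_k)+2\eta\theta|B|+\frac1{\kappa r}\sum_{k\in B}I_S(T;W_k).$$
Sum over these components, and use $H_S(T)\le\sum_BH_S(T_B)+(r-|S^*|)\,r\ln2$. We obtain
$$\sum_{k\in S^*}\big(r\ln2-H_S(T_k\mid W_k)\big)\le\big(r^2\ln2-H_S(T)\big)+2\eta\theta r+\frac1{\kappa r}\sum_{k\in S}I_S(T;W_k).$$

Average this inequality over $S$. The first term on the right becomes $I(T;\Gamma)\le H(\Gamma)\le r\ln2$. By (7), the last term becomes at most $2\theta r(\eta+2)/\kappa$. Applying (2) for each $S$ and each $k\in S^*$ now gives
$$\mathbb P\big(k\in\Gamma^*,\ h(W_k)=T_k\big)\le\frac{2\ln2+2\eta\theta+2\theta(\eta+2)/\kappa}{r\ln2}.$$
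Substituting into (6) proves the theorem. □

**Proof of Theorem 4.6.** On any task, the random pipeline of Theorem 3.2 has expected accuracy at least that of $\mathcal M$ minus $\beta$. Some fixed choice of the clocks does as well. This proves the upper bounds.

For the lower bounds, take $\alpha=(1-\beta)/4$ and $r=\lfloor\min\{\log_2K,\sqrt{d/2}\}\rfloor$, so that $r\ge\mu/2$. On the tasks of Theorems 4.3 and 4.5, a pipeline must reach accuracy $1-\alpha-\beta=3\alpha$. Suppose $\eta\le c\mu$, with $c$ small and $\mu$ large in terms of $\beta$. Then $C_\alpha(1+\eta)/r\le\alpha/2$.

In case 1, $\mu=\min\{\ln K,\sqrt d\}$ and $\delta e^{C_\alpha\eta r}\le e^{-d+C_\alpha cd}\le\alpha/2$. In case 2, $\delta e^{C_\alpha\eta}\le e^{-\mu+C_\alpha c\mu}\le\alpha/2$. In both cases the accuracy is at most $2\alpha$, so $\Pi_\beta\ge c\mu$. □

## C. Discussion

**Does a different noise help?** The lower bounds use only that $\ln\varphi$ is 1-Lipschitz in the output norm. They therefore hold for every additive noise with this property. By conditioning, they also hold for randomized classifiers and for obfuscators drawn at random independently of the input.

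**What does the local test buy?** Take $\ell_\infty$ inputs, $K\ge2^{\sqrt d}$ and $\delta=d^{-2}$. The price falls from $\Theta(\sqrt d)$ with a global certificate to $\Theta(\ln d)$ with a local one. So locality can matter even after the obfuscator has been optimized for the certificate in use.

**Can the obfuscator be a ReLU network?** Yes, for $\ell_1$ or $\ell_\infty$ inputs in a compact set. Take a finite $\xi$-net $\{x_j\}$ of the set and replace $\ln p_y(x)$ by $\max_j[\ln p_y(x_j)-\|x-x_j\|]$. These scores are 1-Lipschitz and lie between $\ln p_y-2\xi$ and $\ln p_y$ on the set. Normalization cancels in $g$ and $q$, so Theorem 3.2 holds there with error $\beta+2\xi$. The resulting obfuscator is built from finitely many affine maps, maxima and minima.

**Limitations:**

1. The price is a worst case over tasks, and the $\sqrt d$ regime needs $2^{\Omega(\sqrt d)}$ labels, as in structured prediction. With ten classes the price is bounded independently of $d$.
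2. The upper bounds prove existence and give no efficient training method.
3. The benchmark is pure metric privacy.
4. If inputs are in $\ell_\infty$ and outputs are required to be in $\ell_1$, our bounds differ by a factor of up to $O((\ln d)^{1/4})$.
5. For general norms and $\delta>e^{-d}$, the dependence on $\delta$ remains open. Theorem 4.3 gives the lower bound $\Omega(\min\{\ln K,\sqrt d,\sqrt{\ln(1/\delta)}\})$ there.
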